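\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{An Exact Memory Threshold for Wiretapping Long Messages, and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A sender uses a wiretap channel with finite alphabets and then broadcasts as many public bits as it likes. There is no feedback and no shared key, and the eavesdropper has $\rho \geq 1$ times the memory of the receiver. For long messages and large memories, we determine the best possible semantic security exactly. The least sum of error probability and leakage is $1-\delta$, where $\delta$ is the least error with which the receiver's channel can be synthesized from the eavesdropper's, for all inputs, using a hint with $\lfloor \rho \rfloor$ possible values. For $n$ uses of a memoryless channel there is a sharp threshold at $\log \rho = n \Gamma$, where $\Gamma = \max \min I(X;Y|Z)$ is the Sato-type upper bound on secrecy capacity. Below the threshold, any fixed number of secret bits per channel use can be sent, even if the sender and receiver have only $O(n)$ bits of memory. Above it, every rate greater than $\Gamma$ fails completely.
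\end{abstract}

\section{Claim}

Fix two channels $W$ and $V$ with input alphabet ${\cal X}$ and output alphabets ${\cal Y}$ and ${\cal Z}$, all finite. The receiver sees the output $Y$ of $W$, and the eavesdropper sees the output $Z$ of $V$. The pair may represent an entire block of transmissions, with or without channel memory.

Against an unrestricted eavesdropper, the secrecy capacity of the memoryless wiretap channel \cite{wyner} is zero whenever $V$ is less noisy than $W$ \cite{ck}. One restriction, the wiretap channel II \cite{ow}, lets the eavesdropper study the code and then keep a limited number of symbols. Cuff's strong soft-covering lemma \cite{cuff15} yields semantic security against all such choices at once (see also \cite{gcp}). The bounded storage model \cite{maurer92} limits only the eavesdropper's memory and lets it compute anything. Over noiseless channels, honest parties can defeat a memory much larger than their own if they share a key \cite{maurer92} or interact \cite{cm,dqw}. With neither resource, the eavesdropper simply imitates the receiver. Ishai, Korb, Lou, and Sahai \cite{ikls} showed that noise can prevent such imitation whenever $W$ is not a degraded version of $V$. Their sender publishes a program that releases the message only to someone who presents a plausible value of $Y$. This gives computational secrecy under ideal obfuscation, and \cite{ijlsz} obtains it from standard hardness assumptions for binary inputs.

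Here we ask how large a memory advantage a given pair of channels can withstand, with no computational assumption. For long messages and free one-way public communication, we find the exact answer. It is the solution of a channel synthesis problem with arbitrary inputs, of the kind raised in \cite{cuff15}.

The model is as follows. A {\em code} maps a message $m \in \{0,1\}^k$, at random, to a channel input $X$ and a binary string of fixed length, called the {\em stream}. After $X$ is sent, the stream is broadcast without noise, one bit at a time. Its length is not charged, and the sender's memory is unrestricted unless we say otherwise.

A {\em $B$-bit reader} has a state in $\{0,1\}^B$. It initializes the state from its channel output and updates it after each bit of the stream, using arbitrary randomized and time-varying rules. The receiver is a $B$-bit reader whose estimate of $m$ is a function of its final state. The {\em error} of the code is the largest probability of a wrong estimate over all messages. The eavesdropper is an $S$-bit reader, chosen with knowledge of the code, and its {\em view} consists of $Z$ and its final state. The {\em leakage} is the supremum, over eavesdroppers and pairs of messages, of the total variation distance between the two distributions of the view. This is the distinguishing form of semantic security \cite{btv}. Let $\omega(k,B,S)$ be the infimum of error plus leakage over all codes. Logarithms are base two, and total variation takes values in $[0,1]$.

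In the synthesis problem, an observer of $Z$ tries to produce an output of $W$. A helper knows the input $x$, knows $Z$, and shares unlimited independent randomness with the observer. The helper sends one of $L$ symbols. The observer then outputs $\hat{Y}$, a function of that symbol, $Z$, and the shared randomness. Define
\begin{align}
    \delta_L &\triangleq \inf \max_{x \in {\cal X}} \left\| P_{\hat{Y}|X=x} - W(\cdot|x) \right\|_{TV},
\end{align}
where the infimum is over all such schemes. Thus $\delta_1$ is Le Cam's deficiency \cite{lecam}.

\begin{theorem}
    \label{thm:exact}
    Let $\rho \geq 1$ and $L = \lfloor \rho \rfloor$. For all $k$ and $B$,
    \begin{align}
        \omega(k,B,\lfloor \rho B \rfloor) &\geq 1 - \delta_L - L 2^{-k}, \label{eq:lower}
    \end{align}
    and for every $k$,
    \begin{align}
        \limsup_{B \to \infty} \; \omega(k,B,\lfloor \rho B \rfloor) &\leq 1 - \delta_L. \label{eq:upper}
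    \end{align}
\end{theorem}

For memoryless channels the relevant quantity is
\begin{align}
    \Gamma &\triangleq \max_{P_X} \; \min_{Q_{Y,Z|X}} I(X;Y|Z), \label{eq:sato}
\end{align}
where the minimum is over all channels $Q_{Y,Z|X}$ with marginals $W$ and $V$. This is a familiar upper bound on secrecy capacity, obtained from Sato's coupling argument \cite{sato,kw}. In general it is not tight as a rate. As a memory exponent it is always tight.

\begin{theorem}
    \label{thm:sato}
    Let $W$ and $V$ be used $n$ times without memory. Fix $\kappa > \Gamma$ and $s \geq 0$. Let $k = \lceil \kappa n \rceil$ and $S = \lfloor 2^{sn} B \rfloor$, where $B$ may depend on $n$. There are constants $c_0, c > 0$ such that the following hold for $n$ large enough.
    \begin{enumerate}
        \item[(a)] If $s < \Gamma$ and $B \geq c_0 n$, there is a code with error and leakage at most $2^{-cn}$. Its sender uses $O(n + \log B)$ bits of memory, and its stream has length $2^{O(n)} B^2$.
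        \item[(b)] If $s > \Gamma$, then $\omega(k,B,S) \geq 1 - 2^{-cn}$ for every $B$.
    \end{enumerate}
\end{theorem}

We first show that memory can be exchanged exactly for looks at a table. A {\em table code} maps $m$, at random, to an input $X$ and a table $(F_y)_{y \in {\cal Y}}$ with entries in $\{0,1\}^k$. The receiver outputs $F_Y$. An eavesdropper with {\em $L$ looks} chooses a list $\Lambda(Z) \subseteq {\cal Y}$ of size at most $L$. Its view is $Z$ together with the entries $F_{\Lambda(Z)}$. Error and leakage are defined as before. By convexity, choosing the list at random given $Z$, and including it in the view, does not increase the leakage.

The second part of the next lemma is a form of multi-instance randomness extraction, a notion due to Guan, Wichs, and Zhandry \cite{gwz}. We prove it directly because we need the exact number of entries that can be opened.

\begin{lemma}
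    \label{lem:table}
    A code with a $B$-bit receiver, error $\epsilon$, and leakage $\eta$ against $LB$ bits yields a table code with error $\epsilon$ and leakage at most $\eta$ against $L$ looks.

    Conversely, fix $\rho < L+1$ and a table code with error $\epsilon$ and leakage $\eta$ against $L$ looks. As $B \to \infty$, there are codes with a $B$-bit receiver, error $\epsilon$, and leakage at most $\eta + o(1)$ against $\lfloor \rho B \rfloor$ bits.
\end{lemma}

\begin{proof}
    For the first part, let $F_y$ be the estimate that the receiver would produce from the channel output $y$ and the actual stream, with the same coin tosses for all $y$. Then $F_Y$ is the receiver's estimate. An $LB$-bit reader obtains $F_{\Lambda(Z)}$ by running one copy of the receiver for each $y \in \Lambda(Z)$.

    For the second part, let $T = |{\cal Y}|$ and $N = B - k - \lceil \log T \rceil$. The sender draws $(X,F)$ from the table code and sends $X$. It then streams independent uniform strings $C_y \in \{0,1\}^N$, one for each $y \in {\cal Y}$. After all of these, for each $y$ it streams an independent uniform $k \times N$ binary matrix $G_y$, followed by $F_y \oplus K_y$, where $K_y \triangleq G_y C_y$ modulo two. The receiver stores $Y$ and $C_Y$, accumulates $K_Y$ as $G_Y$ goes by, and recovers $F_Y$. This takes $B$ bits.

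    Let $\sigma$ be the eavesdropper's state just after the strings $C = (C_y)$ have passed. Condition on $Z = z$ throughout. Then $(C,\sigma,G)$ is independent of $F$, and its distribution does not depend on $m$. All bounds below are uniform in $z$ and in the eavesdropper.

    Choose $\theta > 0$ with $\rho < (1-\theta)(L+1)$. Define the likely values of each string, and the set of opened entries, by
    \begin{align}
        {\cal H}_y(\sigma) &\triangleq \left\{ c : \mathbf{P}(C_y = c \, | \, \sigma) > 2^{-\theta N} \right\}, \\
        J &\triangleq \left\{ y : C_y \in {\cal H}_y(\sigma) \right\}.
    \end{align}
    Each ${\cal H}_y(\sigma)$ has at most $2^{\theta N}$ elements. For a fixed state $\sigma_0$ and a fixed set of $L+1$ indices, the probability that $C_y \in {\cal H}_y(\sigma_0)$ at all of those indices is therefore at most $2^{-(1-\theta)(L+1)N}$. A union bound over states and index sets gives
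    \begin{align}
        \mathbf{P}(|J| > L) &\leq 2^{T + \rho B - (1-\theta)(L+1)N} \; \to \; 0. \label{eq:few}
    \end{align}

    Next we show that the keys outside $J$ are nearly uniform. Fix $y$, and let $O = (\sigma, J, G_{-y}, K_{-y})$, where the subscript $-y$ refers to all other indices. The matrix $G_y$ is independent of $(O, C_y)$. Write $p(O) = \max_c \mathbf{P}(C_y = c \, | \, O)$.

    If $y \notin J$, then $C_y \notin {\cal H}_y(\sigma)$. Hence every value of $(O,C_y)$ with $y \notin J$ has probability at most $\mathbf{P}(\sigma, G_{-y}) 2^{-\theta N}$. Since $(J,K_{-y})$ takes at most $2^{T + (T-1)k}$ values,
    \begin{align}
        \mathbf{E} \left[ \mathbf{1}_{y \notin J} \; p(O) \right] &\leq 2^{T + (T-1)k - \theta N}.
    \end{align}
    The leftover hash lemma \cite{ill} says that, given $O$, the pair $(G_y,K_y)$ is within total variation $\sqrt{2^k p(O)}$ of uniform. Suppose that $K_y$ is replaced by a fresh uniform key whenever $y \notin J$. By Jensen's inequality, this changes the distribution of $(\sigma,J,G,K)$ by at most
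    \begin{align}
        \Delta &\triangleq 2^{(T(k+1) - \theta N)/2}.
    \end{align}
    Each such replacement is a random function of $(\sigma,J,G,K)$. So by data processing and the triangle inequality, making all of them changes the distribution by at most $T \Delta$, which vanishes.

    After the replacements, the words $F_y \oplus K_y$ with $y \notin J$ are independent uniform noise. The rest of the information available to the eavesdropper is determined by $F_J$ and $(z,\sigma,J,G,K_J)$. Its view can thus be generated from $(Z,J,F_J)$ by a rule that does not depend on $m$. Moreover, $J$ is a random list generated from $Z$ alone, and we may replace it by the empty list when $|J| > L$. The leakage is therefore at most $\eta + 2T\Delta$ plus twice the bound in \eqref{eq:few}.
\end{proof}

Tables are linked to synthesis through the following objects. A {\em test} is a random pair $(X,{\cal A})$, with $X \in {\cal X}$ and ${\cal A} \subseteq {\cal Y}$. The outputs $Y$ and $Z$ are generated from $X$. The chances of passing the test, for the receiver and for an eavesdropper with $L$ guesses, are
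\begin{align}
    a &\triangleq \mathbf{P}(Y \in {\cal A}), \\
    g_L &\triangleq \max_{\Lambda} \; \mathbf{P} \left( \Lambda(Z) \cap {\cal A} \neq \emptyset \right),
\end{align}
where $\Lambda$ ranges over maps from ${\cal Z}$ to lists of size at most $L$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
    We begin with the identity
    \begin{align}
        \delta_L &= \max_{\text{tests}} \; (a - g_L). \label{eq:dual}
    \end{align}
    Lists may be taken to be nonempty. By the minimax theorem for finite games, the right side of \eqref{eq:dual} equals
    \begin{align}
        \min_{\Lambda} \max_{x, {\cal A}} \left[ W({\cal A}|x) - \mathbf{P}(\Lambda(Z) \cap {\cal A} \neq \emptyset \, | \, x) \right], \label{eq:game}
    \end{align}
    where the map $\Lambda$ is now random. A synthesis scheme amounts to such a random map together with a rule by which the helper selects $\hat{Y} \in \Lambda(Z)$. For any rule, the bracket in \eqref{eq:game} is at most $W({\cal A}|x) - \mathbf{P}(\hat{Y} \in {\cal A} \, | \, x)$. So \eqref{eq:game} is at most $\delta_L$.

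    For the other direction, fix the random map and the input $x$. We use the finite case of Strassen's coupling theorem \cite{strassen}, which is an instance of max-flow min-cut. Give each $y$ the supply $W(y|x)$, give each list a demand equal to its probability given $x$, and let $y$ ship to the lists that contain it. The minimum cut is one minus the maximum of the bracket over ${\cal A}$. Hence $Y \sim W(\cdot|x)$ can be coupled with $\Lambda(Z)$ so that $\mathbf{P}(Y \notin \Lambda(Z))$ is at most that maximum. The helper draws $Y$ from this coupling and selects it whenever it is on the list. This proves \eqref{eq:dual}.

    Given a test, define a table code by sending $X$ and setting $F_y = m$ for $y \in {\cal A}$ and $F_y = 0$ otherwise. Its error is at most $1-a$. The views under two messages coincide unless the list meets ${\cal A}$, so its leakage is at most $g_L$. Lemma~\ref{lem:table} and \eqref{eq:dual} give \eqref{eq:upper}.

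    Given a table code with error $\epsilon$ and leakage $\eta$, draw the message $M$ uniformly and set ${\cal A} = \{ y : F_y = M \}$. This is a test with $a \geq 1 - \epsilon$. Fix $\Lambda$, let ${\cal F}$ be the set of at most $L$ values that the eavesdropper sees, and let $m_0$ be any message. Then
    \begin{align}
        \mathbf{P}(\Lambda(Z) \cap {\cal A} \neq \emptyset) &= 2^{-k} \sum_m \mathbf{P}(m \in {\cal F} \, | \, M = m) \nonumber \\
        &\leq \eta + 2^{-k} \sum_m \mathbf{P}(m \in {\cal F} \, | \, M = m_0) \nonumber \\
        &\leq \eta + L 2^{-k}.
    \end{align}
    By \eqref{eq:dual}, $\delta_L \geq 1 - \epsilon - \eta - L 2^{-k}$. Since $\lfloor \rho B \rfloor \geq LB$, Lemma~\ref{lem:table} gives \eqref{eq:lower}.
\end{proof}

The sender in Lemma~\ref{lem:table} remembers all of the strings $C_y$, and the receiver's memory has to be large compared with $|{\cal Y}|$. Theorem~\ref{thm:sato} needs a lighter construction. In the next one, the sender remembers a single bit of the stream at a time, and the receiver adds up a faint correlation over many rounds. The analysis borrows from lower bounds for detecting correlations with little memory or communication \cite{shamir,ds,hlps}.

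\begin{lemma}
    \label{lem:light}
    Let $T = |{\cal Y}|$. For any test and any positive integers $k$, $w$, and $\lambda$, there is a code with error at most $1 - a + k e^{-\lambda}$ whose leakage against $S$ bits is, for every $L$, at most
    \begin{align}
        g_L + 4 \sqrt{\frac{\lambda k S}{w L}}. \label{eq:light}
    \end{align}
    The code does not depend on $V$, and its stream has length $32 \lambda k T^3 w^2$. The receiver uses $w + k + O(\log 2 \lambda T w)$ bits. The sender stores $m$, a description of ${\cal A}$, and $O(\log 2Tw)$ further bits.
\end{lemma}

\begin{proof}
    The sender draws $(X,{\cal A})$ and sends $X$. Consider an array with cells ${\cal Y} \times \{1,\ldots,w\}$, and call a cell {\em live} if its row belongs to ${\cal A}$. Each message bit, written as $b \in \{\pm 1\}$, is sent in $N = 16 \lambda T^2 w$ independent rounds.

    In one round, the sender picks a uniform cell $j$ and tosses a fair coin. It streams an array $C$ of uniform signs and remembers $C_j$. It then streams a second array $C'$ of fresh uniform signs, except that $C'_j = b C_j$ if $j$ is live and the coin shows heads. Relative to the uniform distribution, $(C,C')$ has density
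    \begin{align}
        1 + \frac{b}{2Tw} \sum_{i \text{ live}} C_i C'_i. \label{eq:density}
    \end{align}
    The receiver stores row $Y$ of $C$ and adds up the products $C_i C'_i$ over that row. After $N$ rounds it decodes $b$ as the sign of the total.

    Suppose that $Y \in {\cal A}$, and let $\xi$ be $b$ times the contribution of one round. It is a sum of $w$ independent uniform signs, except that with probability $q = 1/(2T)$ one of them is forced to be $+1$. Take $t = q/w \leq 1/2$, so that $\tanh t \geq 3t/4$. Then
    \begin{align}
        \mathbf{E} \, e^{-t \xi} &= (\cosh t)^w (1 - q \tanh t) \nonumber \\
        &\leq e^{w t^2/2 - 3qt/4} = e^{-1/(16 T^2 w)}.
    \end{align}
    By the Chernoff bound, each bit is wrong with probability at most $e^{-\lambda}$. This gives the bound on the error.

    For secrecy, condition on $Z = z$ and on ${\cal A}$, and fix $m$. Let $\tau_{r-1}$ be the eavesdropper's state at the start of round $r$, and let $\sigma_r$ be its state between the two arrays. Enlarge the view to contain all of these states and all of the second arrays. Let $P_{z,{\cal A},m}$ be its distribution. Let $P^0_z$ be its distribution when the entire stream is uniform.

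    Under both distributions, the first array of each round is uniform and independent of the past. So the means
    \begin{align}
        \nu_{r,i} &\triangleq \mathbf{E} \left[ C_i \, | \, \tau_{r-1}, \sigma_r \right]
    \end{align}
    are the same functions in both cases. The only conditional distributions that differ are those of the second arrays. By \eqref{eq:density}, given the earlier part of the view, the second array of round $r$ has density $1 + u_r$ under $P_{z,{\cal A},m}$, where
    \begin{align}
        u_r &= \frac{b}{2Tw} \sum_{i \text{ live}} \nu_{r,i} C'_i.
    \end{align}
    We have $|u_r| \leq 1/2$, and so $-\ln(1+u_r) \leq -u_r + u_r^2$. Let $d(\cdot,\cdot)$ denote relative entropy in nats, and let $\mathbf{E}^0$ denote expectation under $P^0_z$. The chain rule gives
    \begin{align}
        d(P^0_z, P_{z,{\cal A},m}) &\leq \sum_r \mathbf{E}^0 u_r^2 = \frac{1}{4T^2w^2} \sum_{y \in {\cal A}} v_z(y), \label{eq:chain}
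    \end{align}
    where $v_z(y)$ is the sum of $\mathbf{E}^0 \nu_{r,i}^2$ over all $kN$ rounds and all cells $i$ in row $y$. Because the divergence is taken in this direction, $v_z$ depends on neither ${\cal A}$ nor $m$.

    The memory limit bounds the total of $v_z$. By Pinsker's inequality and the independence of the signs, with information in nats,
    \begin{align}
        \sum_i \mathbf{E}^0 \nu_{r,i}^2 &\leq 2 \sum_i I(C_i ; \sigma_r | \tau_{r-1}) \nonumber \\
        &\leq 2 I(C ; \sigma_r | \tau_{r-1}) \leq 2S.
    \end{align}
    Thus $\sum_y v_z(y) \leq 2kNS$.

    Now build a list $\Lambda(z)$ greedily, starting from the empty list. As long as some $y$ satisfies
    \begin{align}
        \mathbf{P} \left( y \in {\cal A}, \; \Lambda(z) \cap {\cal A} = \emptyset \, | \, Z = z \right) &> 1/L, \label{eq:greedy}
    \end{align}
    add it. Each addition raises the probability of meeting ${\cal A}$ by more than $1/L$, so the process stops with fewer than $L$ elements. Let ${\cal G}$ be the event that $\Lambda(Z)$ misses ${\cal A}$. Its complement has probability at most $g_L$. Since \eqref{eq:greedy} now fails for every $y$, \eqref{eq:chain} gives
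    \begin{align}
        \mathbf{E} \left[ \mathbf{1}_{\cal G} \; d(P^0_Z, P_{Z,{\cal A},m}) \right] &\leq \frac{2kNS}{4T^2w^2L} = \frac{8 \lambda k S}{wL}.
    \end{align}
    By the inequalities of Pinsker and Jensen, the corresponding average of total variation is at most $2\sqrt{\lambda k S/(wL)}$. The distribution of $(Z,{\cal A})$ is the same for all messages. Comparing two messages through $P^0_Z$ on ${\cal G}$, and bounding their distance by one elsewhere, proves \eqref{eq:light}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sato}]
    For (a), let $P_X$ attain the maximum in \eqref{eq:sato}, and choose $s < s_1 < s_2 < \Gamma$. We use a typicality test, following \cite{ikls}. Draw $X^n$ i.i.d. from $P_X$. Let ${\cal A}$ be the set of $y^n$ whose joint type with $X^n$ is within total variation $\gamma$ of $P_X W$. Let ${\cal E}$ be the event that the joint type of $(X^n,Z^n)$ is within $\gamma$ of $P_X V$. For every $\gamma > 0$, both $a$ and $\mathbf{P}({\cal E})$ approach one exponentially fast.

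    By compactness and continuity, we can choose $\gamma$ so that $I_t(X;Y|Z) \geq s_2$ for every distribution $t$ whose $(X,Y)$ and $(X,Z)$ marginals are within $\gamma$ of $P_X W$ and $P_X V$.

    Fix $y^n$ and $z^n$. At most $2^{n H_t(X|Y,Z)}$ sequences $x^n$ have joint type $t$ with them. The conditional distribution of $X^n$ given $z^n$ is $\prod_i P_{X|Z}(x_i|z_i)$, which gives each such sequence probability at most $2^{-n H_t(X|Z)}$. Summing over types,
    \begin{align}
        \mathbf{P} \left( y^n \in {\cal A}, \; {\cal E} \, | \, z^n \right) &\leq (n+1)^{|{\cal X}||{\cal Y}||{\cal Z}|} \, 2^{-s_2 n}. \label{eq:types}
    \end{align}
    With $L = \lfloor 2^{s_1 n} \rfloor$, a union bound over the list shows that $g_L$ is exponentially small.

    Apply Lemma~\ref{lem:light} to the $n$-fold channels, with $\lambda = n$ and $w = \lfloor B/2 \rfloor$. The receiver fits in $B$ bits if $c_0$ is large, and the sender describes ${\cal A}$ by storing $X^n$. Since $S/w \leq 3 \cdot 2^{sn}$, the error and the bound \eqref{eq:light} are exponentially small.

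    For (b), choose $\gamma > 0$ with $\Gamma + 3\gamma < \min\{s,\kappa\}$, and let $L = \lfloor 2^{(\Gamma + 3\gamma)n} \rfloor$. Then $S \geq LB$, and $L 2^{-k}$ is exponentially small. By \eqref{eq:lower}, it suffices to show that $\delta_L$ is exponentially small for the $n$-fold channels.

    For a channel $Q$ with marginals $W$ and $V$, and a channel $R$ from ${\cal Z}$ to ${\cal Y}$, define
    \begin{align}
        \phi_x(Q,R) &\triangleq \sum_{y,z} Q(y,z|x) \log \frac{Q(y,z|x)}{V(z|x) R(y|z)}.
    \end{align}
    Restrict $R$ to have all entries at least $(1-2^{-\gamma})/|{\cal Y}|$. Then $\phi_x$ is continuous and jointly convex. For any $P_X$ and $Q$, the choice $R = 2^{-\gamma} P_{Y|Z} + (1-2^{-\gamma})/|{\cal Y}|$ makes the $P_X$-average of $\phi_x$ at most $I(X;Y|Z) + \gamma$. The minimax theorem therefore supplies a single pair $(Q,R)$ with
    \begin{align}
        \phi_x(Q,R) &\leq \Gamma + \gamma \quad \forall x \in {\cal X}.
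    \end{align}

    Let $\Lambda(z^n)$ consist of $L$ independent draws from $R^n(\cdot|z^n)$. Fix any $x^n$ and any ${\cal A} \subseteq {\cal Y}^n$. Draw $(Y^n,Z^n)$ from $Q^n(\cdot,\cdot|x^n)$, and let ${\cal T}$ be the event
    \begin{align}
        \sum_{i=1}^n \log \frac{Q(Y_i|x_i,Z_i)}{R(Y_i|Z_i)} &\leq n (\Gamma + 2\gamma).
    \end{align}
    The summands are independent and bounded, with means at most $\Gamma + \gamma$. By Hoeffding's inequality, $1 - \mathbf{P}({\cal T})$ is exponentially small, uniformly in $x^n$.

    Let $f(z^n) = \mathbf{P}(Y^n \in {\cal A}, \, {\cal T} \, | \, z^n)$. The definition of ${\cal T}$ gives $R^n({\cal A}|z^n) \geq 2^{-n(\Gamma+2\gamma)} f(z^n)$. With $\beta = L 2^{-n(\Gamma + 2\gamma)}$,
    \begin{align}
        \mathbf{P}(\Lambda(z^n) \cap {\cal A} = \emptyset) &\leq e^{-\beta f(z^n)} \leq 1 - f(z^n) + e^{-\beta},
    \end{align}
    where the last step uses convexity and $0 \leq f \leq 1$. Averaging over $Z^n$ shows that the bracket in \eqref{eq:game} is at most $1 - \mathbf{P}({\cal T}) + e^{-\beta}$. Since $\beta$ grows exponentially, $\delta_L$ is exponentially small.
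\end{proof}

Note: The attack in part (b) draws its list letter by letter and never needs $Z^n$ afterwards. It therefore works just as well if the $n$ channel uses are interleaved with the stream, and if $Z^n$ is removed from the view. It does need the message rate to exceed $\Gamma$. When $s > \Gamma$, we do not determine which rates between the ordinary secrecy capacity and $\Gamma$ are achievable.

\section{Applications}

Semantic security, channel synthesis, and the wiretap channel II appear in \cite{cuff15} as three separate uses of one lemma. With limited memory they become three descriptions of one problem. Lemma~\ref{lem:table} turns the eavesdropper into one that chooses which entries of a table to see. Identity \eqref{eq:dual} turns security against that eavesdropper into the failure of channel synthesis. We record a consequence for each topic.

\subsection{Semantic Security}

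With the public stream available, Theorem~\ref{thm:sato} describes an abrupt change. If the exponent of the memory ratio is below $\Gamma$, the number of secret bits per use of the noisy channel is unbounded. If it is above $\Gamma$, that number is at most $\Gamma$. The threshold is the same for a receiver with $c_0 n$ bits of memory as for one with exponentially many. It also stays the same if the sender is given unlimited memory.

The threshold is positive exactly when $W$ is not a degraded version of $V$. Indeed, a degrading channel gives a coupling with $I(X;Y|Z) = 0$. Conversely, if $\Gamma = 0$, then the best coupling for the uniform input forms a Markov chain $X - Z - Y$.

When $\Gamma > 0$, the stream can also be carried by the noisy channel itself. Take $s = \Gamma/2$ and $B = \Theta(n)$, so that the stream has $2^{O(n)}$ bits. The channel $W$ must have two distinct rows. Repeating one of the two corresponding inputs $O(n)$ times per bit delivers the whole stream with exponentially small error, at the cost of one more counter at the receiver. An $S$-bit eavesdropper on these extra channel outputs is a special case of an $S$-bit reader of the stream. So a sender and receiver with $O(\log S)$ bits of memory can make both error and leakage $S^{-\Omega(1)}$, using a number of transmissions polynomial in $S$. We make no claim that this number is optimal.

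\subsection{Distributed Channel Synthesis}

The synthesis problem used here differs from that of \cite{cuff13} in three ways. The input is arbitrary, common randomness is unlimited, and both terminals see $Z$. The proof of Theorem~\ref{thm:sato}, combined with \eqref{eq:dual}, shows that its optimal communication rate is $\Gamma$. The synthesis error tends to zero above this rate and to one below it, exponentially fast in both cases. If $Z$ is constant, then $\Gamma$ is the capacity of $W$, and we recover the classical reverse Shannon theorem \cite{bennett}.

Theorem~\ref{thm:exact} gives this problem an operational meaning at every block-length. For long messages, one bit of help in synthesizing the receiver's channel is worth exactly a doubling of the eavesdropper's memory, and a fraction of the receiver's memory is worth nothing. For example, let $W$ be noiseless on $T$ letters, let $Z$ be constant, and let $L \leq T$. The test with $X$ uniform and ${\cal A} = \{X\}$ shows that $\delta_L \geq 1 - L/T$, and a uniformly random list attains this value. For $\rho \leq T$, the limiting sum of error and leakage is thus the staircase $\lfloor \rho \rfloor / T$.

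\subsection{Wiretap Channel II}

Now let the eavesdropper see at most $\alpha n$ of the $n$ channel inputs without noise, where $0 < \alpha < 1$. It may select them adaptively and in any order. It then reads the stream with $S$ bits of memory, as before. Let $\mathrm{Cap}(\cdot)$ denote channel capacity.

\begin{corollary}
    Theorem~\ref{thm:sato} holds for this eavesdropper with $\Gamma$ replaced by
    \begin{align}
        \Gamma_\alpha &\triangleq (1-\alpha) \min_{W'} \mathrm{Cap}(W'),
    \end{align}
    where the minimum is over channels $W'$ that satisfy $(1-\alpha) W'(y|x) \leq W(y|x)$ for all $x$ and $y$.
\end{corollary}

\begin{proof}
    Let $V_\alpha$ be the channel that reveals its input with probability $\alpha$ and erases it otherwise. A coupling of $W$ and $V_\alpha$ is a decomposition $W = (1-\alpha) W' + \alpha W''$, with $W'$ acting on the erased inputs. For this coupling, $I(X;Y|Z)$ is $1-\alpha$ times the mutual information across $W'$. By the minimax theorem, $\Gamma_\alpha$ is the value of \eqref{eq:sato} for $V_\alpha$.

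    For (a), use the code designed for $V_\alpha$. We may assume that the eavesdropper sees exactly $\lfloor \alpha n \rfloor$ inputs. Whatever its strategy, the symbols it uncovers are i.i.d. according to $P_X$. Given its observations, so are the remaining symbols. Thus ${\cal E}$ still has probability exponentially close to one, and \eqref{eq:types} is unchanged. Lemma~\ref{lem:light} applies to the block channel defined by each strategy, with the same code.

    For (b), let the eavesdropper simulate $V_{\alpha'}$ for some $\alpha' < \alpha$. This exceeds its budget with exponentially small probability. Moving weight $\alpha - \alpha'$ from $W''$ to the erased part of the decomposition, and using the convexity of capacity, gives $\Gamma_{\alpha'} \leq \Gamma_\alpha + (\alpha - \alpha') \log |{\cal X}|$. So Theorem~\ref{thm:sato}(b) applies once $\alpha'$ is close enough to $\alpha$.
\end{proof}

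As an example, let $W$ be binary symmetric with crossover probability $p$, and suppose that $1 - \alpha > 2p$. Every admissible $W'$ has crossover probabilities at most $p/(1-\alpha)$, and the symmetric channel with that crossover probability is admissible. By Fano's inequality it has the least capacity, so
\begin{align}
    \Gamma_\alpha &= (1-\alpha) \left( 1 - h \left( \frac{p}{1-\alpha} \right) \right),
\end{align}
where $h(\cdot)$ is the binary entropy function. Take $p = 0.1$ and $\alpha = 0.7$. The ordinary secrecy capacity is zero, because the erasure channel is less noisy than $W$ whenever $1 - \alpha \leq 4p(1-p)$ \cite{nair}. Yet $\Gamma_\alpha \approx 0.0245$. Asymptotically, about every $41$ channel uses double the memory that the eavesdropper needs.

\end{document}
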